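# JAW-H: Auditing Predictive Harm Under Covariate Shift Without the Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted jackknife+ (JAW) of Prinster, Liu and Saria assesses a prediction by reading its leave-one-out point masses as a forecast of the error. Its guarantee is weaker than that forecast by a factor of two. We ask for which error criteria the forecast can be taken at face value. To answer this we study **JAW-H**, which charges each point mass for the **H**arm it would cause outside a tolerance region. If harm is convex in the size of the miss, the factor of two disappears, at every sample size, for every symmetric algorithm and under every known covariate shift. For every nonconvex loss some inflation remains, even for i.i.d. data. We then characterize all valid criteria on a bounded range, under mild continuity assumptions: they are those that are quasi-convex under mixtures and monotone in the increasing convex order. Holdout calibration is known to need only the first property, so the second is exactly what leave-one-out calibration adds. Finally, we show that JAW-H is nearly tight. For smooth losses and bounded data, its unused risk budget is at most quadratic in the instability of the algorithm, plus a term of the order of the inverse effective sample size.

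## 1 Introduction

**Counting errors and weighing them** Prinster et al. (2022) introduced *error assessment* as the reverse of interval generation. A user names a region of acceptable labels, and the auditor reports how likely the true label is to fall outside it. Their method, JAW-E, reports the weight of the leave-one-out point masses that leave the region. In their motivating application, dose prediction, it also matters how far the dose is from the safe range. The positions of the point masses suggest a forecast of this distance, but coverage guarantees say nothing about whether that forecast is reliable.

**The question** The error-assessment bound of Prinster et al. contains a constant attached to the method, equal to one for split conformal prediction and two for JAW. For the probability of an error, the two cannot be improved (Barber et al., 2021). We ask whether it belongs to the method at all. *For which error criteria is the JAW forecast valid without any correction?*

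**Setting** Let $n\ge2$ and $N=n+1$. The points $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ are training data for $i\le n$, and $Z_N$ is the test point. We assume throughout that

$$
\text{the law of }(Z_1,\dots,Z_N)\text{ has density }w(X_N)\text{ with respect to an exchangeable law,}\tag{1}
$$

where $w$ is known. Covariate shift is the case in which the exchangeable law is i.i.d. and $w=d\tilde P_X/dP_X$. Exchangeable data are the case $w\equiv1$. The fitting algorithm is any measurable map that ignores the order of its training data.

**Table 1.** Criteria whose forecast is valid without correction (definitions in Sections 3 and 4).

| Criterion | Holdout data | JAW | Worst-case factor for JAW |
|---|:-:|:-:|:-:|
| Error probability, or any bounded loss | ✓ | ✗ | $2$ |
| Loss $t_+^\gamma$ with $0<\gamma<1$ | ✓ | ✗ | $2^{1-\gamma}$ |
| Any convex loss | ✓ | ✓ | $1$ |
| Expectile at a level $\ge1/2$ | ✓ | ✓ | |
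| Expectile at a level $<1/2$ | ✓ | ✗ | |
| Conditional value-at-risk | ✗ | ✗ | |

**Contributions**

1. We prove that JAW-H controls an expected loss with constant one if and only if the loss is convex. We also find the sharp constants in Table 1 (Theorem 1).
2. We characterize the general risk criteria for which JAW is valid (Theorem 2).
3. We bound the risk of JAW-H from below, with a gap that is quadratic in an observable measure of instability (Theorem 3).
4. We obtain a deterministic interval with coverage $1-\alpha$ that is finite whenever the test point has normalized weight below $\alpha$ (Proposition 1).

## 2 Background and related work

### 2.1 Jackknife+ and JAW

Let $\hat\mu$ be the model fitted to all training data and $\hat\mu_{-j}$ the model fitted without point $j$. Define

$$
R_j=|Y_j-\hat\mu_{-j}(X_j)|,\qquad V_j^\pm=\hat\mu_{-j}(X_N)\pm R_j,\qquad p_i=\frac{w(X_i)}{\sum_{k\le N}w(X_k)}.
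$$

The weights are those of Tibshirani et al. (2019). The JAW interval $[L_\alpha,U_\alpha]$ has upper endpoint

$$
U_\alpha=\inf\Big\{u:\ p_N+\sum_{j\le n}p_j\mathbf 1\{V_j^+>u\}\le\alpha\Big\},
$$

and $L_\alpha$ is defined from the $V_j^-$ in the mirror-image way. Its coverage is at least $1-2\alpha$ (Prinster et al., 2022). For $w\equiv1$ it is the jackknife+ of Barber et al. (2021).

Barber et al. remove the factor of two either by widening the interval to the extreme leave-one-out predictions (jackknife-minmax) or, approximately, by assuming stability. Gasparin (2026) removes it by randomizing the level, using a convex-order bound on the *rank* of the test point. Our results concern the *size* of the miss, and our validity guarantees use none of these devices.

### 2.2 Error assessment

Given a region $[L,U]$, JAW-E reports the smallest level $\alpha_E$ whose JAW interval fits inside it. The coverage theorem implies that, for each fixed $c$,

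$$
\mathbb P\{Y_N\notin[L,U],\ \alpha_E\le c\}\le2c.\tag{2}
$$

This is the form of guarantee that we study. Prinster et al. state their bound with the random $\alpha_E$ on the right-hand side. Singh et al. (2023) point out that this does not follow from marginal coverage, and they substitute $\mathbb E\alpha_E$. Appendix A shows that this version also fails in general.

### 2.3 Conformal risk control

Conformal risk control (Angelopoulos et al., 2024) bounds an expected monotone loss using holdout data. Feldman et al. (2026) prove that holdout calibration of a monotone, weakly continuous risk functional is valid for all exchangeable data exactly when the functional is quasi-convex under mixtures. Theorem 2 is the leave-one-out counterpart of their result. Our treatment of mixtures follows theirs, which builds on Weber (2006). The new content is the convex-order condition, in both directions.

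Cohen et al. (2024) control risk without a holdout set by extending the jackknife-minmax, and they leave a jackknife+ version for future work. Their method covers arbitrary bounded monotone set losses for exchangeable data. We supply a jackknife+ version with the same constant for convex losses of the distance to an interval, and we allow covariate shift.

### 2.4 Skew-symmetric matrices

Our validity proofs combine the dual description of convex acceptance sets (Föllmer and Schied, 2002) with the identity $q^\top Dq=0$ for skew-symmetric $D$. The same identity shows that a symmetric zero-sum game has value zero. For the exponential loss, our key lemma reduces to a known inequality for reciprocal matrices (Stein and Mizzi, 2007).

## 3 Proposed approach and theoretical results

### 3.1 JAW-H: Assessing harm with the weighted jackknife+

An *audit* consists of data satisfying (1), an algorithm, a region $[L,U]$ and a cap $b$. Here $L,U,b$ are real random variables that may depend on the data in any way, and $L=-\infty$ is allowed. The *excess* is

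$$
T=\min\{b,\ \max(Y_N-U,\ L-Y_N)\}.
$$

Up to the cap, $T$ is the distance to the region when the label is outside it. It is nonpositive when the label is inside. If labels are bounded, $b$ can be chosen so that the cap never binds.

JAW supplies one forecast of the excess for each side of the region:

$$
F^+=\sum_{j\le n}p_j\delta_{V_j^+-U}+p_N\delta_b,\qquad F^-=\sum_{j\le n}p_j\delta_{L-V_j^-}+p_N\delta_b.
$$

A *loss* is a nondecreasing, left-continuous function $f:\mathbb R\to[0,\infty)$ with $f(-\infty)=0$ and $f\not\equiv0$. JAW-H reports

$$
\hat H=\max\Big\{\int f\,dF^+,\ \int f\,dF^-\Big\}.
$$

For $f(t)=\mathbf 1\{t>0\}$ and $b>0$, this is $\alpha_E$. In analogy with (2), let $\kappa(f)$ be the smallest constant such that

$$
\mathbb E\big[f(T)\,\mathbf 1\{\hat H\le c\}\big]\le\kappa(f)\,c\tag{3}
$$

for every audit and every budget $c>0$.

**Theorem 1.** *Let $f$ be a loss.*

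*(a) If $f$ is convex, then $\kappa(f)=1$.*

*(b) If $f$ is not convex, then $\kappa(f)>1$. The constant one fails for i.i.d. data, at arbitrarily small budgets and for all large $n$.*

*(c) Always $\kappa(f)\le2$, with equality if $f$ is bounded. If $f(t)=t_+^\gamma$ with $0<\gamma<1$, then $\kappa(f)=2^{1-\gamma}$.*

**Remark 1.** Part (a) also serves for interval generation. Fix $b$ and take the smallest $U$ and largest $L$ with $\hat H\le c$, or output $\mathbb R$ if there are none. The expected capped harm of this interval is at most $c$. Beyond the fits already needed for JAW, it requires solving two monotone scalar equations.

**Remark 2.** The cap applies only to the test point. If the leave-one-out masses were capped too, the loss would become bounded, and by (c) the factor of two would return.

**Proof sketch for (a):** The full proof is in Appendix C.1.

*Setup.* Following Barber et al. (2021), let $\tilde\mu_{-(i,j)}$ be fitted to all $N$ points except $i$ and $j$. Define the skew-symmetric matrix

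$$
D_{ij}=|Y_i-\tilde\mu_{-(i,j)}(X_i)|-|Y_j-\tilde\mu_{-(i,j)}(X_j)|,\qquad D_{ii}=0.\tag{4}
$$

The usual tournament argument keeps only the signs of these entries. We keep their values.

1. *The largest excess that could pass.* Let $t_i$ be the largest $t$ with $\sum_jp_jf(t-D_{ij})\le c$. If the audit passes, then $T\le t_N$.
2. *Convexity.* Every row $(t_i-D_{ij})_j$ lies in the convex set $\{v:\sum_jp_jf(v_j)\le c\}$. Skew-symmetry prevents any hyperplane from separating $(t_1,\dots,t_N)$ from this set.
3. *Weighted exchangeability.* Hence $\mathbb Ef(t_N)=\mathbb E\sum_ip_if(t_i)\le c$.

### 3.2 Characterizing the valid criteria

A user may judge the distribution of the excess by something other than an expectation. Fix a compact interval $I=[a,b]$ whose upper end is the cap. A *criterion* is a real functional $\rho$ on the probability laws on $I$ that is

- nondecreasing in the usual stochastic order $\le_{\rm st}$,
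- weakly lower semicontinuous, and
- continuous on the laws supported by any fixed finite set.

Every monotone, weakly continuous functional qualifies, and so does the error probability. We extend $\rho$ to other laws by moving any mass below $a$ up to $a$, and by setting $\rho=\infty$ if there is mass above $b$.

Given a budget $c\ge\rho(\delta_a)$, let $T_c=T$ if $\max\{\rho(F^+),\rho(F^-)\}\le c$, and let $T_c=a$ otherwise. Thus a prediction that fails the audit is withheld, as in (3). Write $G\le_{\rm icx}G'$ if $\int\varphi\,dG\le\int\varphi\,dG'$ for all continuous nondecreasing convex $\varphi$ on $I$.

**Theorem 2.** *For a criterion $\rho$, the following are equivalent.*

*(i) For every audit with cap $b$ and every $c\ge\rho(\delta_a)$, we have $\rho(\operatorname{Law}T_c)\le c$.*

*(ii) For every sequence of such audits with exchangeable data and $n\to\infty$, and every $c\ge\rho(\delta_a)$, we have $\limsup\rho(\operatorname{Law}T_c)\le c$.*

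*(iii) For all laws $G,G'$ on $I$ and all $\lambda\in[0,1]$,*

$$
\rho(\lambda G+(1-\lambda)G')\le\max\{\rho(G),\rho(G')\},\tag{5}
$$

$$
G\le_{\rm icx}G'\ \Longrightarrow\ \rho(G)\le\rho(G').\tag{6}
$$

**Remark 3.** Condition (5) is the holdout condition of Feldman et al. (2026). With a fixed model, $D_{ij}=s_i-s_j$ for some scores $s_i$, so every row in Step 2 above equals $(t_1,\dots,t_N)$. Refitting perturbs the rows by skew-symmetric noise. Condition (6) says that spreading out a forecast never makes it look safer.

**Proof sketch:** Sufficiency follows the three steps above. Necessity is harder, because a perturbation of one row of $D$ forces opposite perturbations of the others, and all rows must pass at once. Appendix C.2 proceeds as follows.

1. *Smooth boundary points.* On a finite grid, the acceptable laws form a convex body. This body is determined by its normals at smooth boundary points.
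2. *Sharing slack.* If such a normal is locally concave, we add noise among the data points of one type, which lowers the risk of their forecasts. A much smaller perturbation passes part of this slack to all other types.
3. *Contradiction.* Every forecast is now strictly acceptable, so the true law can be moved out of the body while the audit still passes.

### 3.3 How much of the budget is used

Validity would be of little use if it came from gross conservatism. We give a lower bound for the one-sided interval built from signed residuals. Suppose labels and predictions lie in $[0,1]$. Set $V_j=\hat\mu_{-j}(X_N)+Y_j-\hat\mu_{-j}(X_j)$ for $j\le n$, and set $V_N=1$.

**Theorem 3.** *Let $f$ be a convex $C^2$ loss with $f'>0$, and let $c>0$. Define $U$ by $\sum_{j\le N}p_jf(V_j-U)=c$. Then, for a constant $C$ depending only on $f$ and $c$,*

$$
c-C\,\mathbb E\Big[p_N+\sum_{j\le n}p_j\big(\hat\mu_{-j}(X_N)-\hat\mu(X_N)\big)^2\Big]\ \le\ \mathbb Ef(Y_N-U)\ \le\ c.
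$$

By Lemma 1 below, $\mathbb Ep_N=\mathbb E\sum_ip_i^2$, the expected inverse of the effective sample size. Instability enters only through its square, because skew-symmetry cancels the linear term. The proof is in Appendix C.3.

### 3.4 Coverage from averaged endpoints

The same cancellation gives a coverage statement. For $p_N<\alpha<1$, average the JAW endpoints over the levels between $p_N$ and $\alpha$:

$$
\bar C_\alpha=\Big[\frac1{\alpha-p_N}\int_{p_N}^\alpha L_\beta\,d\beta,\ \ \frac1{\alpha-p_N}\int_{p_N}^\alpha U_\beta\,d\beta\Big].
$$

Set $\bar C_\alpha=\mathbb R$ if $p_N\ge\alpha$.

**Proposition 1.** *Under (1), $\mathbb P\{Y_N\in\bar C_\alpha\}\ge1-\alpha$.*

The JAW interval with the same guarantee has level $\alpha/2$, and it is infinite as soon as $p_N>\alpha/2$. When both intervals are finite, either may be shorter. The proof is in Appendix C.4.

## 4 Examples

**Expected distance** Take $f(t)=t_+$ and suppose the cap does not bind. The interval of Remark 1 then misses the label by at most $c$ on average. For exchangeable data, the leave-one-out method of Cohen et al. (2024) chooses $r$ with $\sum_j(R_j-r)_++b\le Nc$. It outputs a set whose convex hull is

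$$
\big[\min_j\hat\mu_{-j}(X_N)-r,\ \max_j\hat\mu_{-j}(X_N)+r\big].
$$

This hull has $\hat H\le c$, so it always contains the JAW-H interval.

**Nearest neighbors** Consider $k$-nearest-neighbor regression with no ties and no shift. At most $k$ leave-one-out predictions at $X_N$ differ from $\hat\mu(X_N)$, each by at most $1/k$. The gap in Theorem 3 is therefore $O(1/n)$, even for $k=1$. A minmax construction instead uses the most extreme of these predictions.

**Expectiles** The $\tau$-expectile of $G$ is at most $c$ exactly when

$$
\int\big[\tau(x-c)_+-(1-\tau)(c-x)_+\big]\,dG(x)\le0.
$$

Hence (5) always holds. For $\tau\ge1/2$ the integrand is nondecreasing and convex, so (6) holds and JAW is valid. For $\tau<1/2$, a nondegenerate law has a smaller expectile than the point mass at its mean, so (6) fails. These expectiles can be calibrated on holdout data but not by JAW. Conditional value-at-risk satisfies (6) but violates (5), so it fails in both settings (Feldman et al., 2026).

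## 5 Conclusion

The factor of two in JAW's error assessment depends on the criterion. It is present for every bounded loss and absent for every convex loss. More generally, leave-one-out calibration is valid for exactly those holdout-valid criteria that respect the increasing convex order.

The guarantees are marginal, require known weights, and concern the capped excess when labels are unbounded. For expected losses, we proved that convexity is necessary even for i.i.d. data. For general criteria, our necessity proof uses exchangeable data that are not independent, and we do not know whether independence admits further criteria. We have not run numerical experiments.

## References

- A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei and T. Schuster (2024). Conformal risk control. *ICLR*. arXiv:2208.02814.
- R. F. Barber, E. J. Candès, A. Ramdas and R. J. Tibshirani (2021). Predictive inference with the jackknife+. *Annals of Statistics* 49, 486–507.
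- K. M. Cohen, S. Park, O. Simeone and S. Shamai (2024). Cross-validation conformal risk control. arXiv:2401.11974.
- B. Feldman, K. Giesecke and S. Weber (2026). A complete characterization of risk functionals for conformal risk control. arXiv:2612.14483.
- H. Föllmer and A. Schied (2002). Convex measures of risk and trading constraints. *Finance and Stochastics* 6, 429–447.
- M. Gasparin (2026). Jackknife+: new insights, extensions and merging. arXiv:2612.13491.
- D. Prinster, A. Liu and S. Saria (2022). JAWS: Auditing predictive uncertainty under covariate shift. *NeurIPS*. arXiv:2207.10716.
- R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.
- S. Singh, N. Sarna et al. (2023). Distribution-free risk assessment of regression-based machine learning algorithms. arXiv:2310.03545.
- W. E. Stein and P. J. Mizzi (2007). The harmonic consistency index for the analytic hierarchy process. *European Journal of Operational Research* 177, 488–497.
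- R. J. Tibshirani, R. F. Barber, E. J. Candès and A. Ramdas (2019). Conformal prediction under covariate shift. *NeurIPS*.
- S. Weber (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance* 16, 419–441.

## A Supplementary background details

No constant $C$ gives $\mathbb P\{Y_N\notin[L,U]\}\le C\,\mathbb E\alpha_E$ for all regions. Take i.i.d. data with $X=Y\sim\operatorname{Bernoulli}(\pi)$ and an algorithm that always predicts zero. Let the region be $[-\frac12,\frac12]$ when $X_N=1$ and $[-2,2]$ when $X_N=0$. The error probability is $\pi$. On the other hand, $\alpha_E=(1+X_N\sum_{j\le n}Y_j)/N$ has mean at most $\pi^2+1/N$. This is why (2) and (3) use a fixed budget.

## B Supplementary theoretical results

The first lemma is the weighted exchangeability argument of Tibshirani et al. (2019). Call statistics $g_1,\dots,g_N$ *equivariant* if permuting the data permutes them in the same way.

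**Lemma 1.** *If $g_1,\dots,g_N$ are equivariant and either nonnegative or bounded, then $\mathbb Eg_N=\mathbb E\sum_ip_ig_i$.*

*Proof.* Let $\mathbb E_0$ refer to the exchangeable law in (1). Then

$$
\mathbb Eg_N=\mathbb E_0[w(X_N)g_N]=\frac1N\,\mathbb E_0\sum_iw(X_i)g_i.
$$

Replacing every $g_i$ by the symmetric statistic $\sum_kp_kg_k$ leaves the right-hand side unchanged. ∎

**Lemma 2.** *In every audit, the law $\sum_{j\le N}p_j\delta_{T-D_{Nj}}$ is stochastically dominated by $F^+$ or by $F^-$.*

*Proof.* For $j\le n$, we have $D_{Nj}=|Y_N-\hat\mu_{-j}(X_N)|-R_j$. Therefore

$$
-D_{Nj}\le V_j^+-Y_N\qquad\text{and}\qquad -D_{Nj}\le Y_N-V_j^-.\tag{7}
$$

If $T\le Y_N-U$, then $T-D_{Nj}\le V_j^+-U$ for all $j\le n$. Otherwise $T\le L-Y_N$, and $T-D_{Nj}\le L-V_j^-$ for all $j\le n$. In both cases $T-D_{NN}=T\le b$. ∎

**Lemma 3.** *Let $K\subseteq\mathbb R^N$ be closed, convex and closed under decreasing coordinates. Let $D$ be skew-symmetric and let $t\in\mathbb R^N$. If every row $M_i=(t_i-D_{ij})_{j\le N}$ lies in $K$, then $t\in K$.*

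*Proof.* Otherwise some $q\ne0$ satisfies $q^\top t>\sup_{v\in K}q^\top v$. Since $K$ is closed under decreasing coordinates, $q\ge0$, and we may scale it so that $\sum_iq_i=1$. Then

$$
\sup_{v\in K}q^\top v\ \ge\ \sum_iq_i\,q^\top M_i=q^\top t-q^\top Dq=q^\top t,
$$

a contradiction. ∎

The last lemma builds examples. A *pattern* consists of finitely many types $k$, with probabilities $\lambda_k>0$ and real values $x_k$, together with finitely supported random variables $\xi_{kl}$ satisfying $\xi_{lk}\overset d=-\xi_{kl}$. Its *true law* and its *forecasts* are

$$
G=\sum_k\lambda_k\delta_{x_k},\qquad G_k=\sum_l\lambda_l\operatorname{Law}(x_l+\xi_{kl}).
$$

**Lemma 4.** *Fix a pattern and a constant $b\ge\max_kx_k$. For all large $n$ there are audits with exchangeable data, $L=-\infty$ and cap $b$, and there are numbers $\varepsilon_n\to0$, such that in total variation:*

- *$\operatorname{Law}T$ is within $\varepsilon_n$ of $G$;*
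- *$F^+$ is always within $\varepsilon_n$ of some $G_k$.*

*These laws are supported on the union of $\{b\}$ with the supports of $G$ and the $G_k$. Also, $F^-\le_{\rm st}F^+$.*

*Proof.* Assign types $k(i)$ to $i=1,\dots,N$ in proportions tending to $\lambda$. For $i<j$, draw $\zeta_{ij}$ independently from the law of $\xi_{k(i)k(j)}$, and put $\zeta_{ji}=-\zeta_{ij}$. The entries of each row are independent. By Hoeffding's inequality and a union bound, we can fix a realization in which the empirical law of $(x_{k(j)}+\zeta_{ij})_{j\ne i}$ is within $o(1)$ of $G_{k(i)}$, uniformly in $i$.

Put $d_{ij}=x_{k(i)}-x_{k(j)}-\zeta_{ij}$ and choose $C\ge\max|d_{ij}|$. Let the covariates be a uniformly random permutation of $1,\dots,N$, and let all labels be zero. On the training set that lacks exactly the covariates $i$ and $j$, the algorithm predicts $-C-d_{ij}/2$ at $i$ and $-C-d_{ji}/2$ at $j$. All its other predictions are zero. This algorithm is symmetric.

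When the test covariate is $i$, set $U=-x_{k(i)}$, so that $T=x_{k(i)}$. The training point with covariate $j$ has $V^+=-d_{ij}$, and therefore contributes to $F^+$ a mass at $x_{k(j)}+\zeta_{ij}$. The remaining mass, at $b$, is $1/N$. Finally, $F^-$ has mass $1/N$ at $b$ and the rest at $-\infty$. ∎

## C Proofs for theoretical results

### C.1 Proof of Theorem 1

*Step 1: Reduction to a deterministic inequality.* If $\sup f\le c$, all the upper bounds are trivial. Otherwise, with $D$ as in (4), put

$$
t_i=\max\Big\{t:\sum_{j\le N}p_jf(t-D_{ij})\le c\Big\}.
$$

The maximum exists because the sum is nondecreasing and left-continuous in $t$, with limits $0$ and $\sup f$. The $t_i$ are equivariant. By Lemma 2, $\hat H\le c$ implies $T\le t_N$. Lemma 1 then gives

$$
\mathbb E\big[f(T)\mathbf 1\{\hat H\le c\}\big]\le\mathbb Ef(t_N)=\mathbb E\bar f,\qquad\text{where }\bar f=\sum_ip_if(t_i).
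$$

With $M_{ij}=t_i-D_{ij}$, we have

$$
\sum_jp_jf(M_{ij})\le c,\qquad M_{ij}+M_{ji}=t_i+t_j.\tag{8}
$$

*Step 2: Upper bounds.* If $f$ is convex, Lemma 3 with $K=\{v:\sum_jp_jf(v_j)\le c\}$ gives $\bar f\le c$.

For general $f$, (8) shows that $M_{ij}\ge t_j$ or $M_{ji}\ge t_i$. Hence

$$
f(t_i)f(M_{ij})+f(t_j)f(M_{ji})\ge f(t_i)f(t_j).
$$

Summing with weights $p_ip_j$ gives $2c\bar f\ge\bar f^2$, so $\bar f\le2c$.

For $f(t)=t_+^\gamma$, let $S=\{i:t_i>0\}$ and $p(S)=\sum_{i\in S}p_i$. For $i,j\in S$, subadditivity and concavity of the power give

$$
f(M_{ij})+f(M_{ji})\ge(t_i+t_j)^\gamma\ge2^{\gamma-1}(t_i^\gamma+t_j^\gamma).
$$

Summing over $S\times S$ with weights $p_ip_j$ gives $2c\,p(S)\ge2^\gamma p(S)\bar f$. Since $p(S)=0$ forces $\bar f=0$, we get $\bar f\le2^{1-\gamma}c$ in all cases.

*Step 3: Two simple lower bounds.* Choose $t$ with $f(t)>0$. With all labels and predictions zero, $L=-\infty$, $U=-t$ and $b=t$, we have $\hat H=f(T)=f(t)$. Thus $\kappa(f)\ge1$, which completes (a).

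For the power loss, apply Lemma 4 with $b=2$ to a single type with value $1$ and $\xi$ a uniform sign. Then $f(T)=1$, while $\hat H\to2^{\gamma-1}$ uniformly. Hence $\kappa(f)\ge2^{1-\gamma}$.

*Step 4: An i.i.d. construction.* We adapt the product-of-signs example of Barber et al. (2021). Let $Y=0$ and $X=(A,B,\xi)$, with independent coordinates. Here $A\sim\operatorname{Bernoulli}(\pi)$, $B$ is a uniform sign, and $|\xi|\le d$. For a constant $C>d$, the model fitted on the index set $S$ is

$$
(A,B,\xi)\longmapsto-A\Big(C+\xi\prod_{k\in S}B_k\Big).
$$

Take $L=-\infty$, $U=-t$ and $b=t$, so that $T=t$. Write $\Pi=\prod_{k\le n}B_k$. On the event $A_N=1$,

$$
V_j^+-U=t+\Pi B_j(\xi_j-\xi_N)\ \text{ if }A_j=1,\qquad V_j^+-U\le t-C+d\ \text{ if }A_j=0.
$$

Condition on the test point, and apply the law of large numbers twice, once with each sign in place of $\Pi$. On $A_N=1$, this gives

$$
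\hat H\le\pi g(\xi_N)+f(t-C+d)+o_P(1),\qquad g(x)=\tfrac12\mathbb E\big[f(t+\xi-x)+f(t-\xi+x)\big].
$$

Suppose that $g(\xi_N)\le\bar g$ almost surely for some $\bar g>0$, and fix $c>\pi\bar g$. If $C$ is large enough, then

$$
\liminf_{n\to\infty}\mathbb E\big[f(T)\mathbf 1\{\hat H\le c\}\big]\ge\pi f(t).
$$

In particular, $\kappa(f)\ge f(t)/\bar g$.

*Step 5: Choosing the noise.* A monotone midpoint-convex function on $\mathbb R$ is convex. So if $f$ is not convex, there are $t$ and $d>0$ with $f(t-d)+f(t+d)<2f(t)$. Taking $\xi$ uniform on $\{-d/2,d/2\}$ gives

$$
\bar g=\tfrac12f(t)+\tfrac14\big[f(t-d)+f(t+d)\big]<f(t).
$$

Any budget $c\in(\pi\bar g,\pi f(t))$ is then exceeded for all large $n$. Since $\pi$ may be arbitrarily small, this proves (b).

If $f$ is bounded, take $\xi$ uniform on $[-d,d]$. Then $g(x)\le\frac12\sup f+\frac12\mathbb Ef(t-|\xi-x|)$, and the last term tends to zero uniformly in $x$ as $d\to\infty$. Thus $\kappa(f)\ge2f(t)/\sup f$. Letting $t\to\infty$ completes (c). ∎

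### C.2 Proof of Theorem 2

Clearly (i) implies (ii).

**(iii) implies (i).** Given the data, let

$$
K=\Big\{v\in\mathbb R^N:\rho\Big(\sum_jp_j\delta_{v_j}\Big)\le c\Big\}.
$$

This set contains $(a,\dots,a)$. It is closed by lower semicontinuity, and closed under decreasing coordinates by monotonicity.

It is also convex. Indeed, if $\varphi$ is nondecreasing and convex on $I$, then $x\mapsto\varphi(x\vee a)$ is convex on $(-\infty,b]$. Hence, for $v,v'\in K$,

$$
\sum_jp_j\delta_{(\lambda v_j+(1-\lambda)v_j')\vee a}\ \le_{\rm icx}\ \lambda\sum_jp_j\delta_{v_j\vee a}+(1-\lambda)\sum_jp_j\delta_{v_j'\vee a},
$$

and (5) and (6) apply.

Let $t_i$ be the largest $t$ with $(t-D_{ij})_j\in K$. It is finite, because every $v\in K$ has $v_j\le b$ whenever $p_j>0$. By Lemma 3, the random law $\Xi=\sum_ip_i\delta_{t_i\vee a}$ lies in the set $\mathcal C$ of laws on $I$ with $\rho\le c$.

By Lemma 1, $\mathbb E\varphi(t_N\vee a)=\mathbb E\int\varphi\,d\Xi$ for every continuous $\varphi$ on $I$. Thus no continuous function strictly separates $\operatorname{Law}(t_N\vee a)$ from $\mathcal C$. Since $\mathcal C$ is convex and weakly closed, it contains this law. Lemma 2 gives $T_c\le t_N\vee a$, and monotonicity proves (i).

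**(ii) implies (iii).**

*Step 1: Patterns.* Take a pattern whose true law and forecasts are supported on $I$, and let $c>\max_k\rho(G_k)$. By continuity on finite supports, the audits of Lemma 4 always pass when $n$ is large, and $\rho(\operatorname{Law}T)\to\rho(G)$. So (ii) gives

$$
\rho(G)\le\max_k\rho(G_k).\tag{9}
$$

*Step 2: Mixtures.* Regard two finitely supported laws $G,G'$ as patterns with all $\xi_{kl}=0$. Carry out the construction of Lemma 4 for both, using disjoint sets of covariates so that one algorithm serves both. Draw the whole data set from the first with probability $\lambda$, and from the second otherwise. The data are exchangeable, and the argument of Step 1 gives (5).

For general $G,G'$, round both down to finer and finer grids containing $a$. Monotonicity and lower semicontinuity carry (5) to the limit.

*Step 3: The convex body of acceptable laws.* Let $h=(b-a)/(m+1)$ and $x_k=a+kh$ for $0\le k\le m$, so that $x_m+h=b$. Let $\Sigma$ be the simplex of laws on $\{x_0,\dots,x_m\}$. Interiors and half-spaces are taken within its affine hull.

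Fix $c>\rho(\delta_a)$ such that $\{G\in\Sigma:\rho(G)=c\}$ has empty interior. This excludes only countably many values of $c$. The set

$$
\mathcal K=\{G\in\Sigma:\rho(G)\le c\}
$$

is compact and convex, and it has nonempty interior by continuity at $\delta_a$. The set $\{\rho<c\}$ is dense in $\operatorname{int}\mathcal K$, so every interior point is a mixture of finitely many of its members. By (5), $\rho<c$ throughout $\operatorname{int}\mathcal K$.

Call a boundary point *smooth* if it has a unique supporting hyperplane. A full-dimensional closed convex set is the intersection of its supporting half-spaces at smooth points (Rockafellar, 1970, Theorem 18.8).

At a smooth point $G$ with outer normal $f$, every direction $v$ with $\int f\,dv<0$ satisfies $G+\eta v\in\operatorname{int}\mathcal K$ for all small $\eta>0$. Otherwise the ray from $G$ along $v$ would miss the interior, and separating it from $\mathcal K$ would give a second supporting hyperplane at $G$.

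If a smooth point lies on the boundary of $\Sigma$, its supporting half-space is that of a facet of $\Sigma$, and so contains $\Sigma$. It remains to study smooth points $G=\sum_k\lambda_k\delta_{x_k}$ with all $\lambda_k>0$.

*Step 4: The normal at such a point is nondecreasing and convex.* View the normal $f$ as a function on the grid. Moving a little mass of $G$ downward stays in $\mathcal K$, so $f$ is nondecreasing.

Suppose that $f(x_{r-1})+f(x_{r+1})<2f(x_r)$ for some $0<r<m$. Then also $f(x_{r-1})<f(x_r)$. Define a pattern with true law $G$ as follows.

- Let $\xi_{rr}$ equal $h$ or $-h$ with probability $\eta$ each, and $0$ otherwise.
- For $l\ne r$, let $\xi_{rl}=h$ with probability $\theta$ and $0$ otherwise, and let $\xi_{lr}=-\xi_{rl}$.
- Let all other $\xi_{kl}$ be zero.

Its forecasts are supported on the grid together with $b$. They are

$$
G_k=G+\theta\lambda_r(\delta_{x_{r-1}}-\delta_{x_r})\qquad(k\ne r),
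$$

$$
G_r=G+\eta\lambda_r(\delta_{x_{r-1}}-2\delta_{x_r}+\delta_{x_{r+1}})+\theta\sum_{l\ne r}\lambda_l(\delta_{x_l+h}-\delta_{x_l}).
$$

By Step 3, we can fix a small $\eta>0$ such that $\rho(G_r)<c$ when $\theta=0$. By continuity this persists for small $\theta>0$. For small $\theta>0$, Step 3 also gives $\rho(G_k)<c$ for every $k\ne r$. Fix such a $\theta$.

The point $G$ lies on the boundary of $\mathcal K$ and in the interior of $\Sigma$. We can therefore change the $\lambda_k$ by an arbitrarily small amount so that the true law has $\rho>c$. The forecasts depend continuously on the $\lambda_k$, so they all keep $\rho<c$. This contradicts (9). Hence $f$ is convex on the grid.

*Step 5: Proof of (6) on the grid.* Each normal from Step 4 extends piecewise linearly to a nondecreasing convex function on $I$. Suppose $G\le_{\rm icx}G'$ with $G\in\Sigma$ and $G'\in\mathcal K$. Then $G$ lies in every supporting half-space at a smooth point, so $G\in\mathcal K$. Letting $c$ decrease to $\rho(G')$ through the allowed values proves (6) on $\Sigma$.

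*Step 6: Removing the grid.* For $x\in I$, obtain $x^h$ by rounding $(x-h)\vee a$ at random to an adjacent grid point, without changing its mean. Then $x-2h\le x^h\le x$. Write $G^h$ for the resulting image of $G$, so that $G^h\le_{\rm st}G$ and $G^h\to G$ weakly as $m\to\infty$.

Let $\varphi$ be nondecreasing and convex, and let $\bar\varphi$ be its linear interpolant on the grid. Then $x\mapsto\mathbb E\varphi(x^h)=\bar\varphi((x-h)\vee a)$ is also nondecreasing and convex. So $G\le_{\rm icx}G'$ implies $G^h\le_{\rm icx}(G')^h$, and

$$
\rho(G)\le\liminf\rho(G^h)\le\liminf\rho\big((G')^h\big)\le\rho(G').\qquad∎
$$

### C.3 Proof of Theorem 3

*Upper bound.* Lower every prediction by one. The absolute residuals of the modified algorithm are the signed residuals plus one, so its upper point masses are exactly the $V_j$. Apply Theorem 1(a) with $L=-\infty$ and $b=1-U$. Then $\hat H=c$ and $T=Y_N-U$.

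*Lower bound.* Below, $C$ may change from line to line, but it depends only on $f$ and $c$. Let $U_i$ be the value of $U$ when point $i$ plays the role of the test point. For $i\ne j$, put

$$
t_i=Y_i-U_i,\qquad r_{ij}=Y_i-\tilde\mu_{-(i,j)}(X_i),\qquad M_{ij}=t_i-r_{ij}+r_{ji},
$$

and let $M_{ii}=t_i$. The equation defining $U_i$ reads

$$
\sum_jp_jf(M_{ij})+p_i\big[f(1-U_i)-f(t_i)\big]=c.\tag{10}
$$

Let $z$ satisfy $f(z)=c$. All point masses lie in $[-1,2]$, and hence so does $U_i+z$. Every argument of $f$ in (10) therefore lies in $J=[z-3,z+3]$. On $J$, the functions $f$, $f'$, $f''$ and $1/f'$ are bounded.

*Step 1: Cancelling the linear term.* Taylor's theorem gives

$$
f(M_{ij})\le f(t_j)+f'(t_j)(M_{ij}-t_j)+C(M_{ij}-t_j)^2.
$$

Let $q_i=p_if'(t_i)/\sum_kp_kf'(t_k)$, so that $q_i\le Cp_i$. Multiply the last display by $q_ip_j$ and sum. The linear term is a multiple of $\sum_{i,j}q_iq_j(M_{ij}-t_j)$, which vanishes because the matrix $(M_{ij}-t_j)$ is skew-symmetric. With (10), this yields

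$$
c\le\sum_jp_jf(t_j)+C\sum_ip_i^2+C\sum_{i,j}p_ip_j(M_{ij}-t_j)^2.\tag{11}
$$

*Step 2: Bounding the quadratic term.* Let $s_i$ be the signed residual of point $i$ under the model fitted to the other $n$ points. Put

$$
\Delta_{ij}=r_{ij}-s_i,\qquad\Delta_{ii}=0,\qquad e_{ij}=\Delta_{ij}-\Delta_{ji},\qquad u_i=s_i-t_i.
$$

Then $M_{ij}=s_j-u_i-e_{ij}$ and $M_{ij}-t_j=u_j-u_i-e_{ij}$.

Let $u$ solve $\sum_jp_jf(s_j-u)=c$. Since $|s_j|\le1$, each $s_j-u$ lies in $J$. Subtract this equation from (10), and apply the mean value theorem to each difference $f(M_{ij})-f(s_j-u)$. This gives

$$
|u_i-u|\le C\Big(p_i+\sum_jp_j|e_{ij}|\Big).
$$

By the Cauchy–Schwarz inequality and $e_{ij}^2\le2\Delta_{ij}^2+2\Delta_{ji}^2$, inequality (11) now implies

$$
c\le\sum_ip_i\Big[f(t_i)+C\Big(p_i+\sum_jp_j\Delta_{ij}^2\Big)\Big].
$$

The bracketed statistics are equivariant, and $\Delta_{Nj}=\hat\mu(X_N)-\hat\mu_{-j}(X_N)$ for $j\le n$. Lemma 1 completes the proof. ∎

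### C.4 Proof of Proposition 1

For each $i$ with $p_i<\alpha$, let $m_i$ be the mean of the uppermost part, of mass $\alpha-p_i$, of the measure $\sum_{j\ne i}p_j\delta_{-D_{ij}}$. Let $S=\{i:p_i<\alpha,\ m_i<0\}$.

The upper endpoint of $\bar C_\alpha$ is the mean of the uppermost part, of mass $\alpha-p_N$, of $\sum_{j\le n}p_j\delta_{V_j^+}$. The lower endpoint has the mirror-image description. By (7), a miss on either side therefore implies $N\in S$.

Suppose that $p(S)=\sum_{i\in S}p_i\ge\alpha$. For $i\in S$, the indices in $S\setminus\{i\}$ carry mass at least $\alpha-p_i$, so the weighted mean of $-D_{ij}$ over them is at most $m_i$. Hence

$$
-\sum_{j\in S}p_jD_{ij}\le\big(p(S)-p_i\big)m_i<0.
$$

Multiplying by $p_i$ and summing over $i\in S$ gives $\sum_{i,j\in S}p_ip_jD_{ij}>0$, contrary to skew-symmetry. Thus $p(S)<\alpha$, and Lemma 1 gives $\mathbb P\{N\in S\}=\mathbb E\,p(S)\le\alpha$. ∎
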